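# Catastrophic Risk Portfolios under Stationary Ergodic Losses: Ultimate Ruin Constraints Are Convex up to a Factor of Two in Premiums

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on the probability of ruin make the design of catastrophe coverage a nonconvex problem. We determine the cost of this nonconvexity when losses form a nonnegative, integrable, stationary ergodic process, with otherwise arbitrary dependence in space and time. Coverages and premiums are decisions held constant in time, and ruin is measured over an infinite horizon. The least premium that meets a ruin constraint lies within a factor of two of an explicit convex risk function. Hence a single convex program gives a design that meets every insurer's ruin constraint at no more than twice the globally optimal cost. For a joint ruin constraint on $n$ insurers the factor is $n+1$. For bounded losses, adaptive Monte Carlo optimization attains these factors, up to a prescribed error, with polynomially many simulations and no mixing assumption. Improving either factor by any fixed amount is NP-hard.

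**Keywords:** Catastrophes, Ruin probability, Stationary dependence, Convex risk functions, Adaptive Monte Carlo, Hardness of approximation.

## 1 Introduction

An insurer of catastrophes faces two kinds of dependence. One event damages many locations, and events cluster in time through aftershocks or persistent climate regimes. Such losses can usually be simulated, but little is known about their joint distribution. A method for choosing coverages should therefore come with a guarantee that does not depend on the form of this distribution.

Ermoliev, Ermolieva, MacDonald and Norkin [9] proposed to replace the ruin constraint by a penalty on the expected deficit, and to optimize the resulting risk function by Monte Carlo simulation. They related the two problems in the limit where the penalty coefficient grows and the ruin probability vanishes. This gives no bound on the loss of optimality at a prescribed safety level. Moreover, as they point out, evaluating the deficit at the time of ruin generally destroys concavity. They also left aside the choice of premiums.

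Later work on chance constraints provides safe convex approximations, notably conditional value-at-risk (CVaR) [16], [17] and tuned penalties [10]. In general these have no constant-factor guarantee. For covering constraints, a constant factor is available if the probability level is relaxed [19]. Sharp asymptotic comparisons are known when the level tends to zero and the tails satisfy regular variation assumptions [2], [6]. Recent studies of the sharing of ruin risk use compound Poisson or Lévy claims [4], [5], which exclude dependence in time.

This paper answers the question behind [9] for stationary ergodic losses and ultimate ruin: how close to the global optimum can convex optimization come? The appropriate risk function is the average rate of capital injections needed by an insurer whose reserve is capped at its initial level. With premiums treated as decisions, this function loses at most a factor of two, at every safety level and for any numbers of locations and insurers. A joint constraint on $n$ insurers raises the factor to $n+1$. Unless P = NP, no polynomial-time method has a smaller constant in either problem.

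Several ingredients are known. Capital injections have been used as a risk criterion [8]. In queueing terms our function is the loss rate of a finite buffer, whose convexity in buffer size and capacity is proved in [14]. Bounds on loss rates by workload tails, of the kind in Theorem 3.1(c), are familiar in that field [11], [13]. Lemma 3.1 is a maximal inequality for superadditive processes [1], and Lemma 3.2 is akin to the reverse maximal inequality [18]. We prove the versions needed here. To our knowledge, the resulting approximation of ruin-constrained design, its Monte Carlo solution without mixing assumptions, and the matching lower bounds are new.

Section 2 states the model. Section 3 compares the ruin probability with the convex risk function. Section 4 analyzes the Monte Carlo method, Section 5 proves that the factors are optimal, and Section 6 concludes.

## 2 Stochastic Optimization Model

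### 2.1 Risk Reserves

There are locations $j=1,\dots,m$, insurers $i=1,\dots,n$ and periods $t=1,2,\dots$. Let $L^t=(L^t_1,\dots,L^t_m)$ be the losses in period $t$. We use the following assumptions.

(i) The sequence $(L^t)$ is nonnegative, integrable and strictly stationary.

(ii) The sequence $(L^t)$ is ergodic.

Assumption (i) holds throughout. Assumption (ii) is stated where needed.

Insurer $i$ covers a fraction $q_{ij}$ of the loss at location $j$. It has initial capital $u_i\ge0$ and receives a premium $p_i\ge0$ per period. Its claims and risk reserve are

$$Y_i^t=\sum_{j=1}^m q_{ij}L_j^t,\qquad R_i^t=u_i+p_it-\sum_{s=1}^tY_i^s. \tag{1}$$

Define

$$\psi_i^T=\mathbf P\{R_i^t<0\text{ for some }t\le T\},\qquad \psi_i=\lim_{T\to\infty}\psi_i^T,$$

and let $\Psi$ be the probability that $R_i^t<0$ for some $i$ and $t$.

**Remark 2.1** Deductibles, caps and other layered contracts with fixed attachment points are included. Each layer $\min\{(L_j^t-a)_+,b\}$ may be treated as a separate location, and (i), (ii) are preserved.

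### 2.2 Model

The vector $x=(q,u)$ is chosen from a nonempty compact convex set

$$X\subseteq\Big\{(q,u):\ q\ge0,\ u\ge0,\ \sum_i q_{ij}\le1\text{ for all }j\Big\}.$$

This set may fix the capitals or impose minimum coverages. A continuous convex function $F\ge0$ on $X$ represents the costs of capital, transactions and uncovered losses. A *design* is a pair $(x,p)$, and its cost is

$$W(x,p)=F(x)+\sum_{i=1}^np_i .$$

Fix $\varepsilon\in(0,1)$. The *individual problem* is

$$W(x,p)\to\min\quad\text{subject to}\quad \psi_i\le\varepsilon,\quad i=1,\dots,n. \tag{2}$$

The *joint problem* is

$$W(x,p)\to\min\quad\text{subject to}\quad \Psi\le\varepsilon. \tag{3}$$

We write $W^*$ for the infimum in the problem under discussion and put

$$(\alpha,\kappa)=(\varepsilon,\,2)\ \text{ for (2)},\qquad (\alpha,\kappa)=(\varepsilon/n,\ n+1)\ \text{ for (3)}.$$

In both cases $\kappa=1+\varepsilon/\alpha$.

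### 2.3 The Rate of Capital Injections

Consider one insurer and omit its index. For an auxiliary premium $c\ge0$ and an interval $I$ of consecutive periods, set

$$e(I)=\sum_{t\in I}(Y^t-c)-u,\qquad D(I)=\max\sum_l e(I_l). \tag{4}$$

The maximum is over all families of pairwise disjoint intervals $I_l\subseteq I$, including the empty family. We write $e_c,D_c$ when $c$ needs to be shown. The risk function is

$$G_T(q,u,c)=\frac1T\,\mathbf E\,D([1,T]). \tag{5}$$

Lemma 4.1 will identify $D([1,T])$ as the total capital injected into an insurer that pays out all reserves above $u$.

The function $D(I)$ is a maximum of finitely many linear functions of $(q,u,c)$. Thus $G_T$ is convex and positively homogeneous. It is nondecreasing in $q$ and nonincreasing in $u$ and $c$. Also $0\le D(I)\le\sum_{t\in I}Y^t$, and

$$\sum_lD(I_l)\le D(I)\quad\text{for disjoint intervals }I_l\subseteq I. \tag{6}$$

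By stationarity the sequence $TG_T$ is superadditive. Therefore

$$G_\infty:=\lim_{T\to\infty}G_T=\sup_TG_T\le\mathbf EY^1$$

exists and has the same convexity, homogeneity and monotonicity properties. We interpret $u/T$ as zero when $T=\infty$.

## 3 Probability of Ruin and Convex Risk Functions

Arguments that are held fixed will be suppressed. In particular, $\psi(c)$ denotes the ruin probability at premium $c$.

**Lemma 3.1** *Let $A$ be a set of insurers with auxiliary premiums $c_i$, let $a>0$, and let $d\ge a^{-1}\sum_{i\in A}G_{i,\infty}(c_i)$. Then*

$$\mathbf P\Big\{\sum_{i\in A}D_i([1,t])>dt\text{ for some }t\Big\}\le a.$$

**Proof.** Put $D=\sum_{i\in A}D_i$ and $G=\sum_{i\in A}G_{i,\infty}$. If $G=0$, then $D([1,t])=0$ almost surely for every $t$, and the claim follows. So assume $G>0$, and hence $d>0$.

Fix $N$. Mark $s\in[1,N]$ if some interval $I=[s,b]\subseteq[1,N]$ has $D(I)>d|I|$. Select such an interval for the first marked date. Then select one for the first marked date after that interval, and continue. The selected intervals are disjoint and cover all marked dates. By (6), the number of marked dates is at most $D([1,N])/d$.

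Let $P_t$ be the probability that $D([1,b])>db$ for some $b\le t$. By stationarity, $s$ is marked with probability $P_{N-s+1}$. Thus

$$\frac1N\sum_{t=1}^NP_t\le\frac{\mathbf ED([1,N])}{Nd}\le\frac Gd\le a.$$

The sequence $P_t$ increases to the probability in the statement. Let $N\to\infty$. ∎

The next lemma says that large injections force ruin from many starting dates. Write

$$M_T=\max\Big\{0,\ \max_{b\le T}e([1,b])\Big\}$$

for the largest deficit up to time $T$ at premium $c$.

**Lemma 3.2** *Let $N_T$ be the number of $s\in[1,T]$ for which $e([s,b])>0$ for some $b\in[s,T]$. On every trajectory,*

$$D([1,T])\le cN_T+M_T.$$

**Proof.** Put $w_{T+1}=0$ and $w_s=\max\{0,\,Y^s-c+w_{s+1}\}$, so that

$$w_s=\max\Big\{0,\ \max_{s\le b\le T}\sum_{t=s}^b(Y^t-c)\Big\}.$$

Let $g_s=(w_s-u)_+$. Then $g_1=M_T$, $g_{T+1}=0$, and exactly $N_T$ of the $g_s$ are positive.

For $I=[a,b]$, the recursion gives

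$$g_a\ge w_a-u\ge e(I)+w_{b+1}\ge e(I)+g_{b+1}.$$

Hence $e(I)\le\sum_{s\in I}(g_s-g_{s+1})_+$. Summing over disjoint intervals yields

$$D([1,T])\le\sum_{s=1}^T(g_s-g_{s+1})_+=g_1+\sum_{s=1}^T(g_{s+1}-g_s)_+ .$$

Since $Y^s\ge0$, we have $w_{s+1}\le w_s+c$. Each term of the last sum is therefore at most $c$, and it vanishes unless $g_{s+1}>0$. ∎

The third lemma allows short simulations to control an infinite horizon.

**Lemma 3.3** *For every finite $T$, $\;G_\infty(c+u/T)\le G_T(c)$.*

**Proof.** Put $c'=c+u/T$ and fix a family attaining $D_{c'}([1,N])$. For $r\in\{1,\dots,T\}$, cut $[1,N]$ after every date congruent to $r$ modulo $T$. This gives at most $N/T+2$ blocks, each of length at most $T$.

Suppose an interval $I$ of the family is cut $\nu_r$ times. The values of $e_c$ on its pieces sum to $e_c(I)-u\nu_r$. Since $\sum_r\nu_r=|I|-1$, the average of these sums over $r$ is at least $e_c(I)-u|I|/T=e_{c'}(I)$. Consequently

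$$D_{c'}([1,N])\le\frac1T\sum_{r=1}^T\ \sum_{B\text{ a block for }r}D_c(B).$$

By stationarity and (6), $\mathbf ED_c(B)\le TG_T(c)$. Thus $NG_N(c')\le(N+2T)G_T(c)$. Divide by $N$ and let $N\to\infty$. ∎

**Theorem 3.1** *Assume (i), and let $q,u,c\ge0$.*

*(a) For $T\le\infty$ and $a>0$,*

$$p\ge c+\frac uT+\frac{G_T(c)}a\quad\Longrightarrow\quad\psi(p)\le a. \tag{7}$$

*(b) For finite $T$,*

$$G_T(c)\le c\,\psi^T(c)+\frac{\mathbf EM_T}T. \tag{8}$$

*(c) If (ii) holds and $\psi(c)<1$, then for $T\le\infty$,*

$$G_T(c)\le c\,\psi(c). \tag{9}$$

**Proof of Theorem 3.1.** (a) Put $c'=c+u/T$ and $d=p-c'$. By Lemma 3.3, $d\ge G_\infty(c')/a$. If $R^t<0$, then $D_{c'}([1,t])\ge e_{c'}([1,t])>dt$. Apply Lemma 3.1.

(b) By stationarity, $\mathbf EN_T=\sum_{t=1}^T\psi^t(c)\le T\psi^T(c)$. Take expectations in Lemma 3.2.

(c) Let $S_N=\sum_{t\le N}Y^t$. By the ergodic theorem, $S_N/N\to\mathbf EY^1$ almost surely and in $L^1$. If $\mathbf EY^1>c$, ruin would be certain. Hence $\mathbf EY^1\le c$, which gives $M_N/N\to0$ almost surely. Since $0\le M_N/N\le S_N/N$, this sequence is uniformly integrable, and $\mathbf EM_N/N\to0$. Passing to the limit in (8) gives $G_\infty(c)\le c\psi(c)$. Finally, $G_T\le G_\infty$. ∎

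For a portfolio $q\in\mathbb R^m_+$ and capital $u\ge0$, let

$$p^*(q,u)=\min\{p\ge0:\psi(q,u,p)\le\varepsilon\}.$$

The set is nonempty by (7). The minimum is attained because $\psi$ is right-continuous in $p$. In analogy with the formula for CVaR in [17], define

$$H(q,u)=\inf_{c\ge0}\big[c+G_\infty(q,u,c)/\varepsilon\big].$$

**Corollary 3.1** *Assume (i), (ii).*

*(a) The function $H$ is convex and positively homogeneous, and*

$$p^*\le H\le2p^*. \tag{10}$$

*In particular, for any finite number of portfolios,*

$$p^*\Big(\sum_lq^l,\sum_lu^l\Big)\le2\sum_lp^*(q^l,u^l). \tag{11}$$

*(b) Let capital cost $\theta>0$ per unit and period, and put $\Gamma(q)=\inf_{u\ge0}[p^*(q,u)+\theta u]$. There are location tariffs $\pi_j\ge0$ such that*

$$\sum_j\pi_j\ge\Gamma(1,\dots,1),\qquad \sum_j\pi_jq_j\le2\Gamma(q)\quad\text{for all }q\ge0.$$

Thus one linear tariff finances full coverage, and no entrant subject to the same ruin constraint can supply any portfolio for less than half its tariff price.

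**Proof.** (a) Partial minimization preserves convexity and homogeneity. The first inequality in (10) follows from (7). For the second, take $c=p^*$ and use (9). Subadditivity of $H$ gives (11).

(b) The function $h(q)=\inf_u[H(q,u)+\theta u]$ is sublinear and nondecreasing, and $\Gamma\le h\le2\Gamma$. Therefore $q\mapsto h(q_+)$ is sublinear on $\mathbb R^m$. By the Hahn–Banach theorem it has a linear minorant $\pi$ that agrees with it at $(1,\dots,1)$. Evaluating at the negative coordinate vectors shows that $\pi\ge0$. ∎

We now return to $n$ insurers. Consider the convex problem

$$\Phi_T(x,c)=F(x)+\sum_{i=1}^n\Big[c_i+\frac{u_i}T+\frac{G_T(q_i,u_i,c_i)}\alpha\Big]\to\min_{x\in X,\ c\ge0}, \tag{12}$$

with infimum $\Phi_T^*$. Let $p_i(x,c)$ be the expression in square brackets.

**Theorem 3.2** *Assume (i), and consider either (2) or (3), with its constants $\alpha,\kappa$. Let $T\le\infty$.*

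*(a) For all $x\in X$ and $c\ge0$, the design $(x,p(x,c))$ is feasible and costs $\Phi_T(x,c)$.*

*(b) Under (ii), every feasible design $(x',p')$ satisfies*

$$\Phi_T^*\le F(x')+\kappa\sum_ip_i'+\frac1T\sum_iu_i'.$$

*In particular, with $U=\max_X\sum_iu_i$,*

$$W^*\le\Phi_T^*\le\kappa W^*+U/T. \tag{13}$$

*(c) Let $T$ be finite. Without (ii), every design $(x',p')$ with $\psi_i^T\le\varepsilon$ for all $i$ satisfies*

$$\Phi_T^*\le F(x')+\kappa\sum_ip_i'+\frac1T\sum_i\Big(u_i'+\frac{\mathbf EM_{i,T}}\alpha\Big),$$

*where $M_{i,T}$ are the largest deficits of that design.*

**Proof of Theorem 3.2.** By (7), the design in (a) has $\psi_i\le\alpha$ for all $i$. For (3), it follows that $\Psi\le n\alpha=\varepsilon$. In either problem, a feasible design has $\psi_i\le\varepsilon$ for all $i$. Evaluate $\Phi_T$ at $(x,c)=(x',p')$ and use (9) for (b), or (8) for (c). Since $F\ge0$, (13) follows. ∎

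Only the premiums are multiplied by $\kappa$. The factor $n+1$ also drops to two if the insurers pool their deficits, a limited form of the mutuality studied by Borch [3].

**Corollary 3.2** *Assume (i) and take $\alpha=\varepsilon$ in (12). In the design $(x,p(x,c))$, let insurer $i$ keep $c_i+u_i/T$ each period and pay the rest of its premium to a common fund. The fund starts at zero and restores every negative reserve to zero. Then all claims in all periods are paid with probability at least $1-\varepsilon$. Under (ii), the infimum cost of these designs is at most $2W^*+U/T$, for $W^*$ taken from either (2) or (3).*

**Proof.** Up to time $t$, insurer $i$ draws $M_{i,t}\le D_i([1,t])$, both evaluated at premium $c_i+u_i/T$. The fund receives $d=\sum_iG_T(q_i,u_i,c_i)/\varepsilon$ per period. Lemmas 3.1 and 3.3 bound the probability of its exhaustion by $\varepsilon$. The cost bound is (13) for problem (2), whose value does not exceed that of (3). ∎

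**Remark 3.1** Both the long horizon and ergodicity matter in (11). Let one of $k\ge2$ locations, chosen uniformly, suffer a unit loss, and take $u=0$, $\varepsilon=1/k$. Over one period each location needs premium zero, while their union needs premium one. Repeating the loss at the same location forever gives a stationary, nonergodic example for ultimate ruin.

**Remark 3.2** CVaR of the largest deficit cannot replace $G_T$. For independent, identically distributed claims with finite mean and infinite variance, $\sup_t(-R^t)$ has infinite mean at every premium and capital [12]. The CVaR constraint is then never satisfied, whereas (10) still holds.

**Remark 3.3** Suppose that (i), (ii) hold and premiums are prescribed concave functions $\pi_i(q)\ge0$. The constraints $G_T(q_i,u_i,\pi_i(q))\le\varepsilon\pi_i(q)$ define a convex set. By (9), it contains every portfolio with all $\psi_i\le\varepsilon$. By (7), for each $\delta>0$, all its points have $\psi_i\le\varepsilon/\delta$ at premiums $(1+\delta)\pi_i(q)+u_i/T$.

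## 4 Adaptive Monte Carlo Optimization

### 4.1 Subgradients

For one insurer, put $r_0=u$ and

$$z_t=(Y^t-c-r_{t-1})_+,\qquad r_t=\min\{u,\ r_{t-1}+c-Y^t+z_t\}. \tag{14}$$

Here $z_t$ is the injection and $r_t\in[0,u]$ is the capped reserve. Call $t$ a *dividend period* if $r_{t-1}+c-Y^t>u$.

Deleting the dividend periods splits $[1,T]$ into runs. In each run containing a positive injection, take the interval from the start of the run to its last positive injection. Denote this family by $\mathcal I$ and its union by $J$.

**Lemma 4.1** *We have $D([1,T])=\sum_{t\le T}z_t$, and $\mathcal I$ attains the maximum in (4). A subgradient of $D([1,T])/T$ with respect to $(q,u,c)$ is*

$$\frac1T\Big(\sum_{t\in J}L^t,\ -|\mathcal I|,\ -|J|\Big). \tag{15}$$

**Proof.** In every period $z_t\ge Y^t-c+r_t-r_{t-1}$, with equality outside dividend periods. Summing over an interval gives $\sum_{t\in I}z_t\ge e(I)$. Hence $D([1,T])\le\sum_tz_t$.

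An interval $[a,b]\in\mathcal I$ contains no dividend period and has $r_{a-1}=u$, $r_b=0$. For it, $\sum_{t\in I}z_t=e(I)$. These intervals contain all positive injections, so the upper bound is attained. Finally, (15) is the gradient of the maximizing linear function. ∎

### 4.2 Method

We make the following additional assumptions.

(iii) Losses are bounded, and the monetary unit is chosen so that $\sum_jL_j^t\le1$.

(iv) We can simulate independent copies of $(L^1,\dots,L^T)$ and project onto $X$. We can also sample an unbiased estimate of a subgradient of $F$, with second moment at most $\Lambda^2$.

For $\eta,\beta\in(0,1)$, set

$$V=3\Lambda^2+\frac{33n}\alpha,\qquad \Delta^2=(\operatorname{diam}X)^2+n,\qquad \rho=\frac\eta V,$$

$$T=\max\{1,\lceil U/\eta\rceil\},\qquad K=\Big\lceil\frac{\Delta^2V}{\eta^2}\Big\rceil,\qquad K'=\Big\lceil\frac{n\ln(n/\beta)}{\alpha\eta^2}\Big\rceil.$$

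Start from any $x^0\in X$ and $c^0=0$. At step $k$, simulate a new trajectory of length $T$ and run (14) for each insurer. Formula (15) and assumption (iv) give a vector $\xi^k$ whose conditional mean is a subgradient of $\Phi_T$ at $(x^k,c^k)$. Apply the stochastic quasigradient step

$$(x^{k+1},c^{k+1})=\Pi_{X\times\mathbb R_+^n}\big[(x^k,c^k)-\rho\xi^k\big], \tag{16}$$

where $\Pi$ is the Euclidean projection.

Let $(\bar x,\bar c)$ be the average of the iterates with $0\le k<K$. At this point, let $\hat G_i$ be the sample mean of $D_i([1,T])/T$ over $K'$ fresh trajectories. Return $\bar x$ and the premiums

$$\bar p_i=\bar c_i+\frac{\bar u_i}T+(1+\eta)\Big(\frac{\hat G_i}\alpha+\frac\eta n\Big). \tag{17}$$

**Theorem 4.1** *Assume (i)–(iv), and consider either (2) or (3). With probability at least $1-3\beta$, the design $(\bar x,\bar p)$ is feasible and*

$$W(\bar x,\bar p)\le(1+\eta)^2\big(\kappa W^*+4\eta/\beta\big).$$

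The number of trajectories, $K+K'$, grows linearly in $1/\varepsilon$. Their length does not depend on $\varepsilon$. Neither quantity depends on the persistence of the loss process.

**Proof of Theorem 4.1.** We first bound the subgradients. Let $\varphi_i^k\in[0,1]$ be the value of $|J|/T$ for insurer $i$ at step $k$. The premium coordinate of (16) is

$$c_i^{k+1}=\big(c_i^k-\rho+\rho\varphi_i^k/\alpha\big)_+.$$

If $c_i^k\ge1$, there are no injections and $\varphi_i^k=0$. Hence $c_i^k\le1+\rho/\alpha$ for all $k$. Dropping the positive part and summing gives, on every realization,

$$\frac1\alpha\sum_{k<K}\varphi_i^k\le K+\frac{c_i^K}\rho\le K+\frac1\rho+\frac1\alpha\le3K. \tag{18}$$

The vector $\xi^k$ is a sum of three terms. The term from $F$ has second moment at most $\Lambda^2$. The gradient of $\sum_i(c_i+u_i/T)$ has squared norm at most $2n$. By (iii), each of the three blocks in (15) has norm at most $\varphi_i^k$. The remaining term therefore has squared norm at most $3\sum_i\varphi_i^k/\alpha^2$. By (18),

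$$\sum_{k<K}\mathbf E\|\xi^k\|^2\le3K\big(\Lambda^2+2n+9n/\alpha\big)\le KV.$$

We now use the standard averaging argument [15]. Since $G_T=0$ for $c\ge1$, problem (12) has a minimizer with $c\in[0,1]^n$. Let $d_k$ be the distance from the $k$th iterate to it, so that $d_0\le\Delta$. Nonexpansiveness of the projection and convexity give

$$\mathbf Ed_{k+1}^2\le\mathbf Ed_k^2-2\rho\,\mathbf E[\Phi_T(x^k,c^k)-\Phi_T^*]+\rho^2\mathbf E\|\xi^k\|^2.$$

Summation and Jensen's inequality yield

$$\mathbf E[\Phi_T(\bar x,\bar c)-\Phi_T^*]\le\frac{\Delta^2}{2\rho K}+\frac{\rho V}2\le\eta.$$

By Markov's inequality and (13), with probability at least $1-\beta$,

$$\Phi_T(\bar x,\bar c)\le\kappa W^*+\eta+\eta/\beta. \tag{19}$$

Finally, condition on $(\bar x,\bar c)$ and write $G_i=G_T(\bar q_i,\bar u_i,\bar c_i)$. A variable $Z\in[0,1]$ with mean $G_i$ satisfies $\mathbf Ee^{\lambda Z}\le\exp((e^\lambda-1)G_i)$ for every real $\lambda$. Therefore

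$$\mathbf P\big\{\lambda\hat G_i>(e^\lambda-1)G_i+\alpha\eta^2/n\big\}\le e^{-K'\alpha\eta^2/n}\le\beta/n.$$

Take $\lambda=\pm\eta$, and use $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta/(1+\eta)$. With probability at least $1-2\beta$, for all $i$,

$$G_i\le(1+\eta)\Big(\hat G_i+\frac{\alpha\eta}n\Big),\qquad \hat G_i\le(1+\eta)G_i+\frac{\alpha\eta}n.$$

The first inequality gives $\bar p_i\ge p_i(\bar x,\bar c)$, so the design is feasible by Theorem 3.2(a). The second gives

$$W(\bar x,\bar p)\le(1+\eta)^2\big(\Phi_T(\bar x,\bar c)+2\eta\big).$$

Combine this with (19). ∎

## 5 Optimality of the Factors

A vertex cover of a hypergraph is a set of vertices meeting every edge. We use the following theorem of Dinur, Guruswami, Khot and Regev [7, Theorem 4.1]: *for every $k\ge3$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within any constant factor less than $k-1$.*

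Fix $n\ge1$ and $\gamma\in(0,1)$. Put $a=\lceil2n^2/\gamma\rceil$, and choose $k\ge3$ so large that

$$\lambda:=\frac{k+2n}{1+\gamma/(2n)}<k-1. \tag{20}$$

Take a $k$-uniform hypergraph on the vertices $1,\dots,v$ with at least one edge, and an integer $s\in[1,v-1]$. We construct an instance of (3) with $F=0$, $u=0$ and $\varepsilon=s/v$.

Insurer $i$ operates only at its own locations $(i,0),(i,1),\dots,(i,v)$. It covers $(i,0)$ fully. For $j\ge1$ it covers a fraction $y_{ij}\in[0,1]$ of $(i,j)$, subject to

$$\sum_{j\in E}y_{ij}\ge1\quad\text{for every edge }E. \tag{21}$$

These conditions define $X$. For every point of $X$, each set $C_i=\{j\ge1:y_{ij}\ge1/k\}$ is a vertex cover.

Losses follow a cycle of $v$ blocks, each of length $a(k+2n)$. Block $j$ begins with $ka$ periods without losses. These are followed by $n$ consecutive *episodes*, each of length $2a$. During episode $i$, location $(i,0)$ loses one unit per period. In the last period of that episode, location $(i,j)$ also loses $ka$. There are no other losses.

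The initial position in the cycle is uniform, so (i) and (ii) hold.

**Lemma 5.1** *(a) If $C$ is a vertex cover with $|C|\le s$, then the design $y_{ij}=\mathbf 1\{j\in C\}$, $p_i=1$ is feasible.*

*(b) Every feasible design of cost at most $n(n+1-\gamma)$ has $\min_i|C_i|\le\lambda s$.*

**Proof.** (a) An insurer that enters a block with a nonnegative reserve first accumulates $ka$ more. Its claims then exceed its premium in at most one period of the block, and by at most $ka$. It therefore survives that block and, by induction, all later blocks.

If the process starts inside a block $j\notin C$, claims never exceed premiums in the rest of that block. Ruin thus requires a start in a block $j\in C$, so $\Psi\le|C|/v\le\varepsilon$.

(b) Suppose that $j\in C_i$ and the process starts in episode $i$ of block $j$, with $r$ periods of the episode remaining. By the end of the episode, insurer $i$ has claims of at least $r+a$. It is ruined if $r(p_i-1)<a$. Let $b_i$ be the number of $r\in\{1,\dots,2a\}$ satisfying this inequality.

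Different episodes occupy disjoint positions in the cycle. Feasibility therefore implies

$$\sum_i|C_i|\,b_i\le\varepsilon\,va(k+2n)=sa(k+2n). \tag{22}$$

If some $p_i\le3/2$, then $b_i\ge2a-1$. Otherwise $b_i\ge a/(p_i-1)-1$ for every $i$, and $\sum_i(p_i-1)\le n(n-\gamma)$. The Cauchy–Schwarz inequality then gives

$$\sum_ib_i\ge\frac{an^2}{n(n-\gamma)}-n.$$

In both cases, by the choice of $a$,

$$\sum_ib_i\ge a\Big(1+\frac\gamma n\Big)-n\ge a\Big(1+\frac\gamma{2n}\Big).$$

Together with (22), this proves (b). ∎

**Theorem 5.1** *Fix $n\ge1$ and $\gamma\in(0,1)$.*

*(a) It is NP-hard to find a feasible design of cost at most $(n+1-\gamma)W^*$ for (3), or at most $(2-\gamma)W^*$ for (2). This holds when $F=0$, $X$ is an explicitly given polytope, and losses follow an explicitly given cycle with uniform initial position.*

*(b) The constant $2$ in (11) cannot be replaced by $2-\gamma$ under (i), (ii). For some such loss process and some $\varepsilon$, no convex function lies between $p^*$ and $(2-\gamma)p^*$.*

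**Proof of Theorem 5.1.** (a) Run an algorithm with the stated guarantee for (3) on the instances with $s=1,\dots,v-1$. These have polynomial size. Return the smallest of all the resulting vertex covers $C_i$.

The minimum cover size $\tau$ lies in $[1,v-1]$. For $s=\tau$, Lemma 5.1(a) gives $W^*\le n$. The algorithm then finds a design of cost at most $n(n+1-\gamma)$. By Lemma 5.1(b), the returned cover has size at most $\lambda\tau$. By (20) and [7], finding such a cover is NP-hard.

For $n=1$, problems (2) and (3) coincide. Adding insurers with zero coverage extends the statement about (2) to every $n$.

(b) Use the construction with $n=1$, $v=k$, a single edge and $s=1$. Each vertex is a cover, so it gives a portfolio with $p^*\le1$ by Lemma 5.1(a). The average of these $k$ portfolios has $y_{1j}=1/k$ for all $j$. Thus $|C_1|=k>\lambda$, and Lemma 5.1(b) shows that the average has $p^*>2-\gamma$.

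A convex function between $p^*$ and $(2-\gamma)p^*$ would be at most $2-\gamma$ at this average, a contradiction. Positive homogeneity of $p^*$ gives the claim about (11). ∎

**Remark 5.1** In these instances, total losses per period are bounded by a constant and $1/\varepsilon\le v$. Also $W^*\ge2/(k+2n)$, since a feasible premium is at least the mean claim. After rescaling, the method of Section 4 therefore attains every fixed factor above $\kappa$ on them with polynomially many steps. The upper and lower bounds meet on the same class of instances.

## 6 Concluding Remarks

For stationary ergodic losses and ultimate ruin, the approach of [9] admits a global guarantee once the deficit at ruin is replaced by the rate of capital injections. Convex optimization loses at most a factor of two under individual ruin constraints, and $n+1$ under a joint constraint. Both constants are optimal for polynomial-time methods unless P = NP. A common guarantee fund restores the factor of two for the industry as a whole.

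The mechanism is that premiums accumulate at a bounded rate. A large loss ruins an insurer from many preceding starting dates, so stationarity makes the ruin probability reflect the severity of catastrophes as well as their frequency. One-period chance constraints have no such property.

The results compare designs that are constant in time, with no interest on reserves and with the initial state drawn from the stationary law. Comparison with designs that are safe only over a finite horizon carries the additional term in Theorem 3.2(c). Feedback policies and nonstationary trends in losses are not treated here.
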